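# Comparing the Pólya-Gamma sampler with other data augmentation algorithms for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Pólya-Gamma (PG) sampler for Bayesian logistic regression has been observed to outperform the earlier sampler of Holmes and Held, although it is not obtained by integrating out any of that sampler's variables. We show that the PG variable can be generated from the Holmes–Held variables without knowledge of the parameter. Consequently, for every data set and every prior giving a proper posterior, the PG chain is at least as good as the two-block Holmes–Held chain in the efficiency ordering and in operator norm. The same holds for every exact two-block sampler based on generalized logistic utilities. For binary data, a full rank design and a proper normal prior, the gain over Holmes–Held in asymptotic variance is strict for every nonconstant square-integrable function. We also consider all algorithms that write each likelihood factor as an exact mixture of normal densities. For binary or binomial data and a log-concave prior, none has a spectral gap more than 5/2 times that of the PG chain, and none reduces any asymptotic variance by more than a factor of 4.

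**MSC 2020 subject classifications:** Primary 60J22; secondary 62F15.

**Keywords and phrases:** Data augmentation algorithm, efficiency ordering, heat potential, latent utility, operator norm, Pólya-Gamma distribution.

**Contents**

1. Introduction
2. A criterion for comparing normal schemes
3. Dominating the latent utility samplers
4. Bounding the gain from any other normal scheme

## 1. Introduction

Let $f_X$ be the posterior density of the coefficient vector $x\in\mathbb R^p$ in a logistic regression. We write it as

$$f_X(x)=f_0(x)\prod_{i=1}^n L_i(t_i),\qquad t_i=d_i^Tx,$$

where $d_1,\dots,d_n$ are nonzero covariate vectors, $L_i=L_{a_i,b_i}$, and

$$L_{a,b}(t)=\frac{e^{at}}{(1+e^t)^{a+b}},\qquad a+b>0 .$$

For binomial data, $a_i$ and $b_i$ count successes and failures. The prior density $f_0$ absorbs the normalizing constant. It may be improper, but $f_X$ is assumed throughout to be proper.

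The standard data augmentation (DA) algorithms for $f_X$ make the likelihood conditionally Gaussian. Let $\phi_v$ be the $N(0,v)$ density, and write $\xi=(m,v)$ for a point of $\mathsf H=\mathbb R\times(0,\infty)$. Call a measure $\nu$ on $\mathsf H$ a *normal scheme* for a function $L$ if

$$L(t)=\int_{\mathsf H}\phi_v(t-m)\,\nu(d\xi)\quad\text{for almost every }t .$$

Normal schemes $\nu_1,\dots,\nu_n$ for $L_1,\dots,L_n$ define the joint distribution

$$f_0(x)\prod_{i=1}^n\phi_{v_i}(t_i-m_i)\,\nu_i(d\xi_i)\,dx ,\tag{1.1}$$

whose $x$-marginal is $f_X$. The associated DA algorithm draws all of the $\xi_i$ given $x$, and then $x$ given the $\xi_i$.

Two schemes are particularly well known. Holmes and Held (2006) (hereafter, H&H) represent a success by

$$L_{1,0}(t)=\int_0^\infty L_{1,1}(t-z)\,dz ,\tag{1.2}$$

treat a failure symmetrically, and expand the logistic density $L_{1,1}$ as a scale mixture of normals. Each observation then carries a latent utility $z$ and a latent variance $v$. By the H&H sampler we always mean the version that updates these two jointly. Polson, Scott and Windle (2013) use instead the identity

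$$L_{a,b}(t)=2^{-(a+b)}e^{\kappa t}\,\mathrm E\,e^{-\omega t^2/2},\qquad \kappa=\frac{a-b}{2},\tag{1.3}$$

where $\omega$ has the Pólya-Gamma distribution $\mathrm{PG}(a+b,0)$. Their experiments favor this PG sampler over that of H&H.

The convergence of the PG chain has been studied in its own right. Choi and Hobert (2013) prove uniform ergodicity for binary data and a proper normal prior, Lee and Zhang (2024) bound the mixing time, and Johndrow et al. (2019) show that the chain is slow for imbalanced data. We know of no result that orders the PG and H&H chains. The collapsing theorem of Liu, Wong and Kong (1994) does not apply directly, since $\omega$ is neither $z$ nor $v$.

There is, however, a more flexible tool. Theorem 2.1 of Choi and Hobert (2016) (hereafter, C&H) concerns two joint densities $f(x,y)$ and $\tilde f(x,y)$ with the same $x$-marginal and Harris ergodic DA chains. Suppose a Markov transition function (Mtf) $R$ carries $\tilde f_Y$ to $f_Y$ and satisfies

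$$\tilde f_{X|Y}(x\,|\,y)=\int f_{X|Y}(x\,|\,y')\,R(y,dy') .$$

Then the chain based on $\tilde f$ is at least as good as the one based on $f$, both in efficiency and in operator norm. In the applications in C&H, $R$ comes from a Gaussian calculation, a group action or a marginalization. We ask whether such an $R$ also links the PG and H&H samplers, which were constructed from different identities.

Our main result, Theorem 3.1, shows that it does. It covers every representation of the form (1.2) with generalized logistic errors, including the cdf representation of Gramacy and Polson (2012). We obtain $R$ by letting the mean of a normal component diffuse while its variance runs down, and stopping at a suitable time. Whether this can produce a given scheme is decided by comparing two heat potentials, and an infinite convolution reduces that comparison to a calculation with Laplace densities. Theorem 3.2 gives conditions under which the ordering is strict. In one example, with a heavy-tailed prior, the PG chain is geometrically ergodic and the H&H chain is not.

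We then ask how much better than the PG sampler an arbitrary algorithm of the form (1.1) can be. The closest earlier results concern optimization: the bound of Jaakkola and Jordan (2000), which corresponds to (1.3), is the best tangent quadratic minorant of the logistic log-likelihood (de Leeuw and Lange, 2009; Anceschi et al., 2024). We show that the PG scheme is not exactly optimal for sampling. However, if the prior is log-concave and every $a_i+b_i\ge1$, then it is optimal up to a factor of $5/2$ in the Dirichlet form, whatever the dimension, sample size and design (Theorem 4.1).

Section 2 contains background, the potential criterion and the Laplace example. Latent utility samplers are treated in Section 3, and general normal schemes in Section 4.

## 2. A criterion for comparing normal schemes

### 2.1. Markov chain background

Let $L_0^2(f_X)$ be the Hilbert space of mean-zero, square-integrable functions. Let $(X,\xi)$, with $\xi=(\xi_1,\dots,\xi_n)$, have distribution (1.1), and let $K_\nu$ be the operator of the DA chain on $L_0^2(f_X)$. It is a self-adjoint contraction, and

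$$\langle K_\nu h,h\rangle=\mathrm E\big[\mathrm E\{h(X)\,|\,\xi\}^2\big],\qquad 
\mathcal E_\nu(h):=\langle (I-K_\nu)h,h\rangle=\mathrm E\,\mathrm{Var}\{h(X)\,|\,\xi\}\tag{2.1}$$

(Liu, Wong and Kong, 1994). Hence the spectral gap $1-\|K_\nu\|$ is the infimum of the Dirichlet form $\mathcal E_\nu(h)$ over unit vectors $h$. The gap is positive exactly when the chain is geometrically ergodic (Roberts and Rosenthal, 1997). The symbols $K$ and $\mathcal E$, without subscripts, refer to the PG sampler.

The asymptotic variance of the ergodic averages of $h\in L_0^2(f_X)$ is $\sigma_h^2(K_\nu)=\|h\|^2+2\sum_{j\ge1}\langle K_\nu^jh,h\rangle$, which lies in $[\|h\|^2,\infty]$. By the spectral theorem,

$$\sigma_h^2(K_\nu)+\|h\|^2=2\sup_{\psi\in L_0^2(f_X)}\big\{2\langle h,\psi\rangle-\mathcal E_\nu(\psi)\big\}.\tag{2.2}$$

Write $K_\mu\le K_\nu$ if $K_\nu-K_\mu$ is a positive operator. This implies $\|K_\mu\|\le\|K_\nu\|$. By (2.2), it also implies $\sigma_h^2(K_\mu)\le\sigma_h^2(K_\nu)$ for all $h$, which is the efficiency ordering of Mira and Geyer (1999).

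We will often move a factor $ce^{st_i}$ between $L_i$ and $f_0$. Because

$$e^{st}\phi_v(t-m)=e^{sm+s^2v/2}\,\phi_v(t-m-sv),\tag{2.3}$$

the schemes for $L_i(t)$ correspond bijectively to those for $ce^{st}L_i(t)$, and corresponding schemes give the same chain. We call this operation *tilting*. Since $e^{st}L_{a,b}(t)=L_{a+s,b-s}(t)$, it allows us to assume that $a_i=b_i>0$ and that each $L_i$ is normalized to be a probability density. Its schemes are then probability measures.

### 2.2. Heat potentials

The *potential* of a finite measure $\mu$ on $\mathsf H$ is

$$U\mu(m,v)=\int_{\{v'>v\}}\phi_{v'-v}(m-m')\,\mu(dm',dv'),\qquad (m,v)\in\mathbb R^2 .$$

Thus $U$ is convolution with the heat kernel in reversed time. In particular, $U(\mu*\rho)=(U\mu)*\rho$. Also, with $\mathcal D=\partial_v+\frac12\partial_m^2$, we have $\mathcal DU\mu=-\mu$ in the sense of distributions, and $U\mathcal D\chi=-\chi$ for $\chi\in C_c^\infty(\mathsf H)$. If $\mu$ is a scheme for $L$, then $U\mu(\cdot,0)=L$ almost everywhere, and $U\mu(\cdot,v)=\phi_{-v}*L$ for $v<0$.

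The next result is a form of Rost's (1971) embedding theorem for space-time Brownian motion, and we give a direct proof of the version that we need. Nguyen and Nguyen (2026) stop the same process to construct distinct mixing measures with the same normal mixture.

**Proposition 2.1.** *Let $\mu$ and $\nu$ be normal schemes for the same probability density, with $U\nu\le U\mu$ on $\mathsf H$. Then there is an Mtf $R$ on $\mathsf H$ such that $\mu R=\nu$ and, for $\mu$-almost every $\xi$,*

$$\phi_v(t-m)=\int_{\mathsf H}\phi_{v'}(t-m')\,R(\xi,d\xi')\quad\text{for almost every }t.\tag{2.4}$$

*Proof.* Fix $\delta>0$. Let $(M,V)\sim\mu$, and define the integer $J\ge0$ by $J\delta<V\le(J+1)\delta$. Start a particle at level $J$, at position $M$ plus an independent $N(0,V-J\delta)$ increment. With $u_j=U\mu(\cdot,j\delta)$, the subdensity of particles starting at level $j$ is

$$p_j=u_j-\phi_\delta*u_{j+1}.$$

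Define $u_j'$ and $p_j'$ from $\nu$ in the same way, and put $w_j=u_j-u_j'$. Then, almost everywhere, $w_j\ge0$, $w_0=0$ and

$$p_j+\phi_\delta*w_{j+1}=p_j'+w_j .\tag{2.5}$$

Let $s_j=w_j/(p_j'+w_j)$, with $0/0=0$. A particle at position $m$ and level $j$ continues with probability $s_j(m)$, and otherwise stops. If it continues, it receives an independent $N(0,\delta)$ increment and moves to level $j-1$. It stops by level $0$.

The subdensities $\tilde w_j$ of continuing particles satisfy $\tilde w_j=s_j(p_j+\phi_\delta*\tilde w_{j+1})$. By (2.5), the $w_j$ satisfy the same recursion. Hence, for $k>j$,

$$\|\tilde w_j-w_j\|_1\le\|\tilde w_k-w_k\|_1\le2\Pr(V>k\delta).$$

Letting $k\to\infty$ gives $\tilde w_j=w_j$. By (2.5), the particles stopping at level $j$ therefore have subdensity $p_j'$.

Let $M_\delta$ be the final position, and let $V_\delta$ be $\delta$ times the final level. We have shown that $(M_\delta,V_\delta)$ is distributed as the starting point obtained from $\nu$, so its law tends weakly to $\nu$ as $\delta\to0$. For real $\zeta$, every move preserves the conditional mean of $F_\zeta(m,v)=e^{\mathrm i\zeta m-\zeta^2v/2}$, and there are at most $J+1$ moves. Optional stopping gives

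$$\mathrm E\big[\varphi(M,V)\{F_\zeta(M_\delta,V_\delta)-F_\zeta(M,V)\}\big]=0$$

for every bounded continuous $\varphi$.

The laws of $(M,V,M_\delta,V_\delta)$ are tight as $\delta\to0$, and $F_\zeta$ is bounded and continuous on $\mathbb R\times[0,\infty)$. Any weak limit is thus a coupling of $\mu$ and $\nu$ that satisfies the same identity. Let $R$ be the conditional law of its second component given its first. For $\mu$-almost every $\xi$, we have $RF_\zeta(\xi)=F_\zeta(\xi)$ for all rational $\zeta$. The two sides of (2.4) then have the same characteristic function. □

**Corollary 2.1.** *Suppose that each $L_i$ has been tilted to a probability density, and that $\mu_i$ and $\nu_i$ are normal schemes for $L_i$ with $U\nu_i\le U\mu_i$. Then $K_\mu\le K_\nu$.*

*Proof.* Take $R_i$ from Proposition 2.1, and give $(X,\xi,\xi')$ the distribution

$$f_0(x)\prod_{i=1}^n\phi_{v_i'}(t_i-m_i')\,R_i(\xi_i,d\xi_i')\,\mu_i(d\xi_i)\,dx .$$

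By (2.4), $(X,\xi)$ follows (1.1) with the schemes $\mu_i$. Since $\mu_iR_i=\nu_i$, the pair $(X,\xi')$ follows (1.1) with the schemes $\nu_i$. Moreover, $X$ and $\xi$ are independent given $\xi'$. The conditional law of $\xi'$ given $\xi$ is therefore an Mtf of the kind required by C&H. In particular, $\mathrm E\{h(X)|\xi\}=\mathrm E[\mathrm E\{h(X)|\xi'\}\,|\,\xi]$, and the result follows from (2.1) and Jensen's inequality. □

### 2.3. A toy example

For $a,b>0$, consider the asymmetric Laplace density

$$e_{a,b}(t)=\frac{ab}{a+b}\min\{e^{at},e^{-bt}\}.$$

With $\kappa=(a-b)/2$ and $r=ab/2$, its moment generating function is

$$\frac{ab}{(a+s)(b-s)}=\frac{r}{r-\kappa s-s^2/2}.\tag{2.6}$$

So if $V$ is exponential with rate $r$, the law $\lambda_{a,b}$ of $(\kappa V,V)$ is a normal scheme for $e_{a,b}$. We compare it with a scheme that first splits off an additive component. In convolutions, a measure on $\mathbb R$ is identified with a measure on $\mathbb R\times\{0\}$.

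**Lemma 2.1.** *Let $a'\ge a>0$ and $b'\ge b>0$. There is a probability measure $g$ on $\mathbb R$ such that $g*e_{a',b'}=e_{a,b}$,*

$$\int|z|\,g(dz)\le\frac1a-\frac1{a'}+\frac1b-\frac1{b'},\qquad\text{and}\qquad U(g*\lambda_{a',b'})\le U\lambda_{a,b}\ \text{ on }\mathbb R^2 .$$

*If $(a',b')\neq(a,b)$, then $g$ dominates a positive multiple of Lebesgue measure on some interval.*

*Proof.* Let $Z_+$ equal $0$ with probability $b/b'$, and otherwise be exponential with rate $b$. Its moment generating function is $b(b'-s)/\{b'(b-s)\}$. Define an independent $Z_-$ from $a$ and $a'$ in the same way, and let $g$ be the law of $Z_+-Z_-$. In view of (2.6), only the potential inequality remains to be checked.

The two potentials agree when $v<0$. Let $v\ge0$, and define $\kappa'$ and $r'$ from $(a',b')$. The lack of memory of the exponential distribution gives

$$U(g*\lambda_{a',b'})(m,v)=e^{-r'v}e_{a,b}(m-\kappa'v)
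=\frac{ab}{a+b}\min\big\{e^{am-(r'+a\kappa')v},\,e^{-bm-(r'-b\kappa')v}\big\}.$$

Now

$$2(r'+a\kappa')=a^2+(a'-a)(b'+a),\qquad 2(r'-b\kappa')=b^2+(b'-b)(a'+b).$$

Both terms in the minimum are therefore largest when $(a',b')=(a,b)$, in which case the expression is $U\lambda_{a,b}(m,v)$. □

## 3. Dominating the latent utility samplers

### 3.1. The two families of schemes

As a function of $t$, $e^{\kappa t-\omega t^2/2}$ is proportional to the $N(\kappa/\omega,1/\omega)$ density. So (1.3) defines a normal scheme $\mu_{a,b}$ for $L_{a,b}$ that is carried by the line $m=\kappa v$. We call it the *PG scheme*. By uniqueness of Laplace transforms, it is the only scheme for $L_{a,b}$ on that line.

Suppose next that $a'+b'>0$ and that $g$ is a measure on $\mathbb R$ with

$$L_{a,b}(t)=\int_{\mathbb R}L_{a',b'}(t-z)\,g(dz).\tag{3.1}$$

Then $g*\mu_{a',b'}$ is another normal scheme for $L_{a,b}$. We call it a *utility scheme*, and say that it is *nontrivial* if $(a',b')\ne(a,b)$.

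The H&H scheme is the case $(a',b')=(1,1)$, with $g$ equal to Lebesgue measure on a half-line. The same scheme underlies the binary sampler of Zens, Frühwirth-Schnatter and Wagner (2024) before parameter expansion. The cdf representation of Gramacy and Polson (2012) is

$$L_{a,0}(t)=a\int_0^\infty L_{a,1}(t-z)\,dz .$$

For binomial data, it is applied to the two factors of $L_{a,b}=L_{a,0}L_{0,b}$ separately. Such a splitting does not change the PG chain, because the two resulting PG variables enter only through their sum.

### 3.2. The main result

**Theorem 3.1.** *For each $i$, let $\nu_i$ be a utility scheme for $L_i$. Then $K\le K_\nu$. In particular, $\|K\|\le\|K_\nu\|$, and $\sigma_h^2(K)\le\sigma_h^2(K_\nu)$ for every $h\in L_0^2(f_X)$.*

*Proof.* We verify the hypothesis of Corollary 2.1 for one factor, and drop the index $i$. By (2.3), tilting maps PG schemes to PG schemes and utility schemes to utility schemes. Explicitly, it replaces $(a,b,a',b',g)$ by $(a+s,b-s,a'+s,b'-s,e^{sz}g)$. So we may assume that $a,b>0$.

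Restrict the integral in (3.1) to a bounded interval of positive $g$-measure. Since $\log L_{a',b'}$ is Lipschitz, this gives $L_{a,b}\ge cL_{a',b'}$ for some $c>0$. Comparing tails, we obtain $a'\ge a$ and $b'\ge b$. We can now normalize $L_{a,b}$ and $L_{a',b'}$ to be probability densities, and then $g$ is a probability measure.

The moment generating function of $L_{a,b}$ is

$$\frac{\Gamma(a+s)\Gamma(b-s)}{\Gamma(a)\Gamma(b)}=\prod_{k\ge0}\frac{(a+k)(b+k)}{(a+k+s)(b+k-s)} .$$

Let $V_k$ be independent exponential variables with rates $r_k=(a+k)(b+k)/2$. Their sum converges, and all of the measures $\lambda_{a+k,b+k}$ lie on the line $m=\kappa v$. By (2.6) and the uniqueness noted in Section 3.1,

$$\mu_{a,b}=\lambda_{a,b}*\lambda_{a+1,b+1}*\lambda_{a+2,b+2}*\cdots .\tag{3.2}$$

This representation is due to Barndorff-Nielsen, Kent and Sørensen (1982).

Let $g_k$ be the measure that Lemma 2.1 provides for the pairs $(a+k,b+k)$ and $(a'+k,b'+k)$. Its first absolute moment is $O(k^{-2})$, so $g_0*g_1*\cdots$ converges, and the limit satisfies (3.1). The characteristic function of $L_{a',b'}$ has no zeros, so this limit is $g$. Hence

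$$\nu=(g_0*\lambda_{a',b'})*(g_1*\lambda_{a'+1,b'+1})*\cdots .\tag{3.3}$$

Let $\mu^{(k)}$ and $\nu^{(k)}$ be the convolutions of the first $k$ factors in (3.2) and (3.3). Exchange the factors one at a time, using Lemma 2.1 and the fact that $U$ commutes with convolution. This gives $U\nu^{(k)}\le U\mu^{(k)}$ on $\mathbb R^2$.

For nonnegative $\varphi\in C_c(\mathbb R^2)$ and any probability measure $\rho$ on $\mathsf H$, we have $\int\varphi\,U\rho=\int\bar\varphi\,d\rho$, where

$$\bar\varphi(m,v)=\int_0^\infty\!\!\int_{\mathbb R}\varphi(m+y,v-s)\,\phi_s(y)\,dy\,ds$$

is bounded and continuous. Letting $k\to\infty$, we obtain $U\nu\le U\mu_{a,b}$ almost everywhere.

It remains to check that both potentials are continuous. With $S=\sum_{k\ge1}V_k$, the density of $V_0+S$ is

$$q(v)=r_0e^{-r_0v}\,\mathrm E\big[e^{r_0S};\,S<v\big].$$

This function is continuous, and it is positive on $(0,\infty)$. It is also at most a constant times $e^{-r_0v}$, because $\mathrm Ee^{r_0S}=\prod_{k\ge1}(1-r_0/r_k)^{-1}<\infty$. By dominated convergence,

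$$U\mu_{a,b}(m,v)=\int_0^\infty\phi_s\big(m-\kappa(v+s)\big)\,q(v+s)\,ds$$

is bounded and continuous. The same then holds for $U\nu=g*U\mu_{a',b'}$. Thus $U\nu\le U\mu_{a,b}$ everywhere, and Corollary 2.1 applies. □

*Remark 3.1.* In the H&H case, the reversal of $R$ converts the pair $(z,v)$ into a PG variable without using $t$. So the PG variable is a garbling of the pair in the sense of Blackwell (1953). Neither coordinate would suffice alone. For a success, the conditional law of $z$ converges in total variation as $t\to-\infty$, and that of $v$ converges in total variation as $t\to\infty$. An Mtf preserves such convergence. The conditional laws of $\omega$ converge in total variation in neither direction, since they live on $(0,\infty)$ and their means tend to zero.

*Remark 3.2.* The theorem compares exact two-block samplers, iteration for iteration. It does not cover other blockings, approximate mixtures, or added parameter expansion steps such as those of Zens, Frühwirth-Schnatter and Wagner (2024).

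### 3.3. Strictness

**Theorem 3.2.** *Suppose that $d_1,\dots,d_n$ span $\mathbb R^p$ and that every $\nu_i$ is a nontrivial utility scheme. Then $\langle Kh,h\rangle<\langle K_\nu h,h\rangle$ for every nonzero $h\in L_0^2(f_X)$. If also $\|K\|<1$, then $\sigma_h^2(K)<\sigma_h^2(K_\nu)$ for every such $h$.*

By Choi and Hobert (2013), $\|K\|<1$ whenever the data are binary and the prior is a proper normal.

*Proof.* Tilt as in the previous proof, and write $\mu_i$ for the PG scheme. We construct schemes lying between $\mu_i$ and $\nu_i$.

By Lemma 2.1, $g_0$ dominates a multiple of Lebesgue measure on an interval, and hence so does $g$ on some interval. The variance has a positive continuous density under $\mu_{a',b'}$. So there is a nonempty open set $O_i\subset\mathsf H$, disjoint from the line carrying $\mu_i$, on which $\nu_i$ dominates a positive multiple of Lebesgue measure.

The continuous function $w_i=U\mu_i-U\nu_i\ge0$ satisfies $\mathcal Dw_i=\nu_i$ on $O_i$, so it is positive somewhere in $O_i$. Choose a nonzero smooth $\chi_i\ge0$ with compact support in $O_i\cap\{w_i>0\}$. Scale it so that $\chi_i\le w_i$ and $|\mathcal D\chi_i|\,d\xi_i\le\nu_i$. Then

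$$\tilde\nu_i=\nu_i-\mathcal D\chi_i\,d\xi_i$$

is a probability measure with potential $U\nu_i+\chi_i$. Setting $v=0$ shows that it is a scheme for $L_i$. Let $K^{(i)}$ be the operator obtained from $K_\nu$ by replacing $\nu_i$ with $\tilde\nu_i$. Corollary 2.1 gives $K\le K^{(i)}\le K_\nu$.

For $h\in L_0^2(f_X)$ and $\xi\in\mathsf H^n$, put

$$A(\xi)=\int h(x)f_0(x)\prod_j\phi_{v_j}(t_j-m_j)\,dx .$$

Let $B(\xi)$ be the same integral with $h$ replaced by $1$, and let $H=A/B$. Each normal factor, and each of its derivatives, is bounded by a multiple of $L_j(t_j)$, locally uniformly in $v_j>0$ and complex $m_j$. So $A$ and $B$ are smooth, are entire in $(m_1,\dots,m_n)$, and solve the heat equation in each pair $(m_i,v_i)$. It follows that

$$\big(\tfrac12\partial_{m_i}^2-\partial_{v_i}\big)(A^2/B)=B\,(\partial_{m_i}H)^2 .$$

By (2.1), $\langle K_\nu h,h\rangle=\int(A^2/B)\prod_j\nu_j(d\xi_j)$. Integration by parts now yields

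$$\langle(K_\nu-K^{(i)})h,h\rangle=\int\chi_i(\xi_i)\,B(\xi)\,\{\partial_{m_i}H(\xi)\}^2\,d\xi_i\prod_{j\ne i}\nu_j(d\xi_j).$$

Suppose that $\langle Kh,h\rangle=\langle K_\nu h,h\rangle$. Then this integral vanishes for every $i$. By continuity, all of the derivatives $\partial_{m_i}H$ vanish on the open set $\prod_j\{\chi_j>0\}$. So, for some $(v_1,\dots,v_n)$ and some constant $c$, we have $A=cB$ on an open set of $m\in\mathbb R^n$, and hence for all $m$.

The vectors $\sum_jm_jd_j/v_j$ fill $\mathbb R^p$. Therefore the two-sided Laplace transform of $(h-c)f_0\prod_je^{-t_j^2/(2v_j)}$ is identically zero. Thus $h=c$ almost surely, which forces $h=0$.

Finally, let $\|K\|<1$ and $h\ne0$. For $K$, the supremum in (2.2) is attained at $\psi=(I-K)^{-1}h\ne0$. Since $\mathcal E_\nu(\psi)<\mathcal E(\psi)$, the supremum for $K_\nu$ is strictly larger. □

## 4. Bounding the gain from any other normal scheme

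### 4.1. A universal bound

We now allow arbitrary normal schemes, at the price of a constant factor and an assumption on the prior. Normal, flat and Laplace priors all satisfy this assumption.

**Theorem 4.1.** *Suppose that $f_0$ is log-concave and that $a_i+b_i\ge1$ for all $i$. For any normal schemes $\nu_1,\dots,\nu_n$ and every $h\in L_0^2(f_X)$,*

$$\mathcal E_\nu(h)\le\tfrac52\,\mathcal E(h).$$

*Consequently, $1-\|K_\nu\|\le\frac52(1-\|K\|)$, and*

$$\sigma_h^2(K)\le\tfrac52\,\sigma_h^2(K_\nu)+\tfrac32\|h\|^2\le4\,\sigma_h^2(K_\nu).$$

Tilting preserves log-concavity, so we may take each factor to be $L(t)=\cosh^{-N}(t/2)$, where $N=a+b$. Given $t$, the PG variable has density $e^{-\omega t^2/2}/L(t)$ with respect to $\mathrm{PG}(N,0)$, and its mean is $\bar\omega(t)=N\tanh(t/2)/(2t)$. Its score for $t$ is $-t\{\omega-\bar\omega(t)\}$, so its Fisher information is

$$\mathcal I(t)=-t\,\bar\omega'(t)=\frac N4\Big(\frac{\tanh u}{u}-\frac1{\cosh^2u}\Big),\qquad u=|t|/2 .\tag{4.1}$$

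The first lemma limits the variances that any scheme can use. Like the optimality proof of de Leeuw and Lange (2009), it rests on the symmetry of $L$.

**Lemma 4.1.** *If $N\ge1$ and $\nu$ is a normal scheme for $L$, then*

$$\frac{\mathcal I(t)}{L(t)}\int_{\mathsf H}v\,\phi_v(t-m)\,\nu(d\xi)\le\frac32\qquad\text{for all }t\neq0 .$$

*Proof.* For $r>|t|$, let $T$ take the values $\pm r$ and have mean $t$. Its variance is $r^2-t^2$, so Jensen's inequality gives

$$\phi_v(t-m)\,e^{-(r^2-t^2)/(2v)}=\exp\{\mathrm E\log\phi_v(T-m)\}\le\mathrm E\,\phi_v(T-m).$$

Since $L$ is even, the $\nu$-integral of the right side is $L(r)$ for almost every $r$. Multiplying by $r$ and integrating over $r>|t|$, we get

$$\int_{\mathsf H}v\,\phi_v(t-m)\,\nu(d\xi)\le\int_{|t|}^\infty rL(r)\,dr=4L(t)\int_u^\infty s\Big(\frac{\cosh u}{\cosh s}\Big)^Nds .$$

The last integral, multiplied by $N$, equals $\mathrm E(S\coth S)$, where $\Pr(S>s)=(\cosh u/\cosh s)^N$ for $s\ge u$. As $s\coth s$ is increasing, this expectation is largest at $N=1$. There it is at most

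$$\cosh u\int_u^\infty2se^{-s}\,ds=(1+u)(1+e^{-2u}).$$

By (4.1), the quantity in the lemma is therefore at most

$$(1+u)\Big(\frac{1-e^{-2u}}{u}-\frac{4e^{-2u}}{1+e^{-2u}}\Big)\le\frac{1+u}{u}\big\{1-(1+2u)e^{-2u}\big\}.$$

The right side is at most $3/2$ exactly when $(2-u)e^{2u}\le2+6u+4u^2$. This is clear for $u\ge2$. For $0<u<2$, it follows from

$$(2-u)e^{2u}=\sum_{k\ge0}\frac{2^{k-1}(4-k)}{k!}\,u^k\le2+3u+2u^2+\tfrac23u^3 .\qquad\square$$

The second lemma is a Cramér–Rao bound, and it holds for every prior. We will combine it with a Poincaré inequality. For additive Gaussian noise, a related use of Poincaré inequalities to bound maximal correlation appears in Klartag and Ordentlich (2024).

**Lemma 4.2.** *For bounded $h\in L_0^2(f_X)$, the function $Kh$ has a bounded $C^1$ version on $\mathbb R^p$, and there are bounded functions $c_i$ with*

$$\nabla Kh(x)=\sum_{i=1}^nc_i(x)\,\mathcal I_i(t_i)^{1/2}\,d_i,\qquad \mathrm E\sum_{i=1}^nc_i(X)^2\le\langle(K-K^2)h,h\rangle .$$

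*Proof.* Let $H(\omega)=\mathrm E\{h(X)\,|\,\omega\}$, so that $Kh(x)=\mathrm E\{H(\omega)\,|\,x\}$. Since $H$ is bounded and PG variables have finite means, we may differentiate under the integral. This gives $\nabla Kh(x)=\sum_i\mathrm{Cov}(H,S_i\,|\,x)\,d_i$, where $S_i$ is the score of $\omega_i$.

Put $c_i(x)=\mathrm{Cov}(H,S_i\,|\,x)/\mathcal I_i(t_i)^{1/2}$, with $c_i(x)=0$ if $t_i=0$. Given $x$, the scores are independent and centered. Bessel's inequality therefore gives $\sum_ic_i(x)^2\le\mathrm{Var}(H\,|\,x)$. Finally, $\mathrm E\,\mathrm{Var}(H\,|\,X)=\langle Kh,h\rangle-\|Kh\|^2$ by (2.1). □

*Proof of Theorem 4.1.* We use the following inequality of Brascamp and Lieb (1976, Theorem 4.1). If a probability density is $e^{-x^TQx/2}$ times a log-concave function, with $Q$ positive definite, then

$$\mathrm{Var}\,\psi\le\mathrm E\big(\nabla\psi^TQ^{-1}\nabla\psi\big)$$

for every bounded $C^1$ function $\psi$ with bounded gradient. (Their smoothness assumption on the density is removed by mollification.)

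It suffices to treat bounded $h$. Fix $\xi$, and multiply the conditional density of $X$ under (1.1) by $e^{-\varepsilon|x|^2/2}$. After normalization, it has the required form with $Q=\varepsilon I+\sum_id_id_i^T/v_i$. If $e=\sum_i\beta_id_i$ and $y=Q^{-1}e$, then the Cauchy–Schwarz inequality gives

$$y^TQy=\sum_i\beta_i\,d_i^Ty\le\Big(\sum_i\beta_i^2v_i\Big)^{1/2}(y^TQy)^{1/2},$$

so $e^TQ^{-1}e\le\sum_i\beta_i^2v_i$. Apply this with $e=\nabla Kh$, which is bounded by Lemma 4.2 and (4.1), and let $\varepsilon\to0$. We obtain

$$\mathrm{Var}\{Kh(X)\,|\,\xi\}\le\mathrm E\Big\{\sum_ic_i(X)^2\,\mathcal I_i(d_i^TX)\,v_i\,\Big|\,\xi\Big\}.$$

Lemma 4.1 says that $\mathcal I_i(d_i^TX)\,\mathrm E(v_i\,|\,X)\le3/2$ almost surely. Taking expectations and using Lemma 4.2, we have

$$\mathcal E_\nu(Kh)\le\tfrac32\langle(K-K^2)h,h\rangle .$$

Now $\mathcal E_\nu^{1/2}$ is a seminorm bounded by $\|\cdot\|$. The triangle and Cauchy–Schwarz inequalities give

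$$\mathcal E_\nu(h)\le\big\{\|h-Kh\|+\mathcal E_\nu(Kh)^{1/2}\big\}^2\le\tfrac52\big\{\|h-Kh\|^2+\langle(K-K^2)h,h\rangle\big\}=\tfrac52\,\mathcal E(h).$$

The remaining assertions follow from Section 2.1, using (2.2) and $\sigma_h^2(K_\nu)\ge\|h\|^2$. □

### 4.2. Two illustrations

Both examples have $n=p=1$, $d_1=1$ and $L_1=L_{1,0}$. The first shows that the loss from using the H&H sampler admits no bound that is valid for all priors.

**Proposition 4.1.** *Let the prior be the law of $S^2$, where $S$ is standard exponential. Then $\|K\|\le16/17$, whereas the H&H operator has norm $1$.*

*Proof.* The exponential distribution satisfies $\mathrm{Var}\,\psi(S)\le4\,\mathrm E\psi'(S)^2$ (Bobkov and Ledoux, 1997, Lemma 2.1). The likelihood lies in $[1/2,1]$ on $(0,\infty)$, so the posterior satisfies $\mathrm{Var}\,\psi(X)\le32\,\mathrm E\{X\psi'(X)^2\}$. By (4.1), $x\,\mathcal I(x)\le1/2$. Lemma 4.2 therefore gives $\|Kh\|^2\le16\{\langle Kh,h\rangle-\|Kh\|^2\}$ for bounded $h\in L_0^2(f_X)$. Hence $\|K\|\le16/17$.

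For the H&H scheme $\nu$, let $h_T(x)=\min\{(x-T)_+/\sqrt T,\,1\}$. The joint law of $X$ and the utility $Z$ is at most twice the law of $(S^2,S^2+\epsilon)$, where $\epsilon$ is an independent logistic variable. Thus

$$\mathcal E_\nu(h_T-\mathrm Eh_T)\le\mathrm E\{h_T(X)-h_T(Z)\}^2\le\frac2T\,\mathrm E\big[\epsilon^2;\,S^2>T-|\epsilon|\big]\le\frac{2e^{-\sqrt T}}{T}\,\mathrm E\big(\epsilon^2e^{\sqrt{|\epsilon|}}\big).$$

On the other hand, $\mathrm{Var}\,h_T(X)\ge\Pr(X\le T)\Pr(X>T+\sqrt T)\ge ce^{-\sqrt T}$ for some $c>0$ and all $T\ge1$. Letting $T\to\infty$ shows that the spectral gap is zero. □

The second example shows that the constant $5/2$ in the Dirichlet form bound cannot be replaced by $1$. So Theorem 3.1 does not extend to all normal schemes. We do not know the best constant.

**Proposition 4.2.** *Under the $N(-\frac12,1)$ prior, there are a normal scheme $\nu$ and a bounded $h\in L_0^2(f_X)$ with $\mathcal E_\nu(h)>\mathcal E(h)$.*

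*Proof.* Under the PG scheme, $X\,|\,\omega\sim N(0,1/(1+\omega))$. So $f_X=\int_0^1\phi_v\,\bar q(v)\,dv$, where $\bar q$ is positive and continuous on $(0,1)$.

We use a series of the type introduced by Tychonoff (1935). Take a Gevrey bump function, that is, a nonzero $\rho\ge0$ with compact support in $(0,1)$ and $\sup|\rho^{(k)}|\le C^{k+1}(k!)^{3/2}$ for all $k$. Then $\tilde\rho=\sum_{k\ge0}(-2)^k\rho^{(k)}/(2k)!$ converges uniformly. Termwise integration by parts gives

$$\int\tilde\rho(v)\,e^{-\zeta^2v/2}\,dv=\cos\zeta\int\rho(v)\,e^{-\zeta^2v/2}\,dv,\qquad\zeta\in\mathbb R .\tag{4.2}$$

Comparing Fourier transforms, we see that

$$f_X(x)=\int\phi_v(x)\{\bar q(v)-\varepsilon\tilde\rho(v)\}\,dv+\frac\varepsilon2\int\{\phi_v(x-1)+\phi_v(x+1)\}\rho(v)\,dv .$$

For small $\varepsilon>0$, the weights are nonnegative. Every component has variance less than $1$, so dividing by the prior turns this mixture into a normal scheme $\nu$ for $L_{1,0}$. The displayed components are its conditional densities for $X$.

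Let $h$ be the centered version of $\cos(\zeta x)$. Under $N(m,v)$, the mean of $\cos(\zeta x)$ is $\cos(\zeta m)e^{-\zeta^2v/2}$. By (2.1), and (4.2) applied at $\sqrt2\,\zeta$,

$$\mathcal E_\nu(h)-\mathcal E(h)=\varepsilon\big\{\cos(\sqrt2\,\zeta)-\cos^2\zeta\big\}\int\rho(v)\,e^{-\zeta^2v}\,dv .$$

This is positive when $\zeta=\sqrt2\,\pi$. □
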